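# The Posterior Bayes Factor for High Dimensional Means under Shrinkage Priors: Equivalence to the Likelihood Ratio and a Transition at $p=2n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The posterior Bayes factor has been recommended as a replacement for the likelihood ratio in high dimensions. We study it for two normal means when $p/n\to c\ne1$ and the covariance spectrum converges and stays in a compact subset of $(0,\infty)$. The prior has uniform eigenvectors and independent eigenvalues, subject to support and tail conditions, and tests are calibrated by conditioning on the total scatter matrix. If $p\le 2n-2$, the posterior Bayes factor test is asymptotically equivalent to the likelihood ratio test, or to its pseudo-determinant version, for every such prior and covariance matrix. It therefore inherits the power loss of that test. If the effective rank of the covariance matrix is at least $2n-2$, another explicit limit holds, also free of the prior. For spherical covariance the local efficiency is $1-c$ for $c<1$, $1-1/c$ for $1<c\le2$, and $1/c$ for $c\ge2$, so the threshold $2n$ is sharp. Under the same priors, the ordinary Bayes factor test is equivalent to Hotelling's test with nonlinear shrinkage and has efficiency one in the spherical case.

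**Keywords:** high dimension; mean test; posterior Bayes factor; shrinkage prior; phase transition

**MSC:** 62H15; 62F15; 60B20

## 1. Introduction

The likelihood ratio test for two normal mean vectors loses power when the dimension $p$ is comparable to the total sample size $n$, and it is undefined when $p>n-2$ [1]. Integrating the likelihood is a natural remedy. Aitkin's posterior Bayes factor [2] is the ratio of the posterior means of the likelihood under the two hypotheses. In regular models of fixed dimension it is asymptotically a constant multiple of the likelihood ratio, and so is insensitive to the prior. Motivated by this insensitivity, Jiang and Xu [3] applied it to two high dimensional means and recommended it as a general test statistic.

Their analysis leaves the motivating question open. They use an inverse Wishart prior whose scale overwhelms the sample covariance matrix. By their inequality (A3), the weight matrix of their statistic is a multiple of the identity up to a negligible error, so the leading term is the statistic of [1]. It remains to find out what the posterior Bayes factor does when the data, rather than the prior, determine the covariance spectrum. Laplace's method does not apply, because there are about $p^2/2$ nuisance parameters.

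Many other tests are available. Sum-of-squares statistics are studied in [1,4], and generalized likelihood ratios for $p>n$ in [5,6]. Ridge regularization is treated in [7], and nonlinear shrinkage is inserted into Hotelling's statistic in [8,9]. The Bayes factors in [10,11] have closed forms, obtained by random projection or conjugacy. Priors with independent eigenvalues, such as the shrinkage inverse Wishart prior [12], give no comparable closed form. They have been studied for estimation in spiked models [13], and hierarchical versions are compared numerically with oracle rules in [14]. We know of no earlier limit theorem for the posterior Bayes factor under such priors when $p$ is proportional to $n$.

We prove three such theorems, under conditions (C1) and (C2) below and with conditional calibration.

1. For $p\le2n-2$, Aitkin's equivalence survives: the posterior Bayes factor test and the (generalized) likelihood ratio test agree asymptotically.
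2. For $\operatorname{tr}\Sigma/\|\Sigma\|\ge2n-2$, the posterior Bayes factor is equivalent to a sum of squares *minus* a shrinkage Hotelling statistic. For a fixed bound on the condition number, its local efficiency is $O(1/c)$.
3. The ordinary Bayes factor is also insensitive to the prior within this class. It performs the nonlinear shrinkage of [15] automatically.

The mechanism is a cancellation. Each integrated likelihood contains a factor that corrects for the repulsion of the sample eigenvalues. For $p\le 2n-2$, the same factor occurs in the integrals of $L^2$ and of $L$, and the posterior Bayes factor divides it out. The role of this factor in estimation goes back to Stein [16] and Haff [17]. The connection between invariant Bayes rules and nonlinear shrinkage is discussed in [18].

Section 2 gives the limit theorems, and Section 3 compares powers. Section 4 revisits a design from [3], and Section 5 concludes. The proofs are in Appendix A.

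## 2. Tests Based on Posterior and Ordinary Bayes Factors

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. We test $H_0:\mu_1=\mu_2$. Let $S$ be the pooled within-sample scatter matrix, and put
$$n=n_1+n_2,\quad m=n-2,\quad u=\sqrt{n_1n_2/n}\,(\bar X-\bar Y),\quad S_n=S/m,\quad T=S+uu^T .$$
Under $H_0$, $u\sim N_p(0,\Sigma)$ is independent of $S\sim W_p(m,\Sigma)$. We use two conditions.

**(C1)** $p/n\to c\in(0,\infty)$ with $c\neq1$. The eigenvalues of $\Sigma$ lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$. Their empirical distribution converges to a law $H$ with mean $\bar\tau$.

**(C2)** The means have Lebesgue priors. The prior for the covariance matrix is that of $\Sigma^{-1}=O^T\operatorname{diag}(a)O$, where $O$ is Haar distributed and, independently, $a_1,\dots,a_p$ are iid with a fixed density $\rho$. This density is continuous and positive on $(0,\infty)$, has all positive moments finite, and satisfies $\rho(a)\ge e^{-Ca}$ for some $C$ and all large $a$. We also allow any orthogonally invariant prior whose log density with respect to such a prior is uniformly $o(p^{3/2})$.

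Gamma and lognormal densities qualify. The gamma case is the shrinkage inverse Wishart prior with a fixed shape and a fixed scalar scale matrix. The inverse Wishart prior, whose eigenvalues repel, is not of this type.

Write $\pi$ for the prior of $A=\Sigma^{-1}$, and let
$$Z_\nu(M)=\int|A|^{\nu/2}e^{-\operatorname{tr}(AM)/2}\,\pi(dA).$$
Integrating out the means gives the ordinary and posterior Bayes factors:
$$\mathrm{BF}\propto\frac{Z_{n-2}(S)}{Z_{n-1}(T)},\qquad \mathrm{PB}\propto\frac{Z_{2n-2}(2S)/Z_{n-2}(S)}{Z_{2n-1}(2T)/Z_{n-1}(T)}.\tag{1}$$
We compare them with
$$\mathrm{LR}=(\operatorname{pdet}T/\operatorname{pdet}S)^{n/2},$$
where pdet is the product of the nonzero eigenvalues. For $p\le m$ this is the likelihood ratio. For $p>m$ it equals $\|P_0u\|^n$, where $P_0$ projects onto the null space of $S$; this is the type of statistic studied in [5,6]. Up to a constant factor, LR is also the limit of formula (6) of [3] when the inverse Wishart scale matrix tends to zero.

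All three statistics are calibrated by rotation [19]. Under $H_0$ we can write $T=GG^T$, where $G$ has $n-1$ iid $N_p(0,\Sigma)$ columns, the last being $u$. Given $T$, the vector $u$ is distributed as $Gv$, with $v$ uniform on the unit sphere of $\mathbb R^{n-1}$. This law does not involve $\Sigma$. Each test rejects when its statistic exceeds its conditional $1-\alpha$ quantile, and hence has level $\alpha$ in finite samples.

Adding a function of $T$ to a log statistic does not change its test. We therefore write $W\doteq W'$ if, under $H_0$,
$$W-W'=C_n(T)+o_P(\sqrt p)$$
for some functions $C_n$, which may depend on $\pi$ and $\Sigma$. The conditional fluctuations of our log statistics will be of exact order $\sqrt p$.

Let $d=\min(p,m)$, and let $x=(x_1,\dots,x_d)$ be the nonzero eigenvalues of $S_n$. We use the following facts [20,21]. For $\operatorname{Im}z>0$, the equation
$$z=-\frac1{s(z)}+c\int\frac{\tau\,dH(\tau)}{1+\tau s(z)}$$
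has a unique solution with $\operatorname{Im}s>0$. This solution is the Stieltjes transform of a probability law $(1-c)_+\delta_0+f(\lambda)\,d\lambda$, and it extends continuously to $\mathbb R\setminus\{0\}$. The equation shows that it does not vanish there. The density $f=\operatorname{Im}s/\pi$ has compact support in $(0,\infty)$, and $m^{-1}\sum_i\delta_{x_i}\to f\,d\lambda$ weakly in probability.

For $b=1,2$, write $\ln Z_{bn-2}(bS)=\psi_b(x)$. For a smooth symmetric function $\psi$, put $\theta=-(2/m)\nabla\psi(x)$. We say that $\psi$ has *gradient limit* $g$ if, for every sufficiently large compact interval $I\subset(0,\infty)$,
$$\mathrm E\Big[\mathbf 1\{x\in I^d\}\sum_{i=1}^d\{\theta_i-g(x_i)\}^2\Big]=o(p).\tag{2}$$
The main work is to identify these limits.

**Lemma 1.** *Assume (C1) and (C2).*

1. *$\psi_1$ has gradient limit $g_1(\lambda)=(c-1)/\lambda-2\operatorname{Re}s(\lambda)$.*
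2. *If $p\le2n-2$, then $\psi_2$ has gradient limit $g_1(\lambda)+1/\lambda$.*
3. *If $\operatorname{tr}\Sigma\ge(2n-2)\|\Sigma\|$, then $\psi_2$ has gradient limit $(c-1)/\lambda+2/(c\bar\tau)$.*

The next lemma converts gradient limits into quadratic forms. For a function $w$, let
$$Q(w)=u^Tw(S_n)u-\operatorname{tr}\{\Sigma w(S_n)\},\qquad V_n(w)=\frac2p\operatorname{tr}\big[\{\Sigma w(S_n)\}^2\big].$$
For $\lambda>0$, define
$$w_{\rm LR}(\lambda)=(1-c)_+/\lambda,\qquad w_{\rm BF}(\lambda)=\lambda|s(\lambda)|^2.$$
When $c>1$, also set $w_{\rm LR}(0)=s(0)$ and $w_{\rm BF}(0)=(c-1)s(0)$.

**Lemma 2.** *Assume (C1) and $H_0$. Let $W$ equal $2\psi(x)$ plus a function of $T$. Suppose that $\psi$ has a gradient limit which is a linear combination of $1$, $1/\lambda$ and $g_1$. Let $w$ be the same combination of $1$, $w_{\rm LR}$ and $w_{\rm BF}$. Then $V_n(w)$ converges in probability to a constant $\sigma_w^2$, and there are functions $C_n$ such that*
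$$W=C_n(T)+Q(w)+o_P(\sqrt p).$$
*Moreover, the conditional law of $\{W-C_n(T)\}/\sqrt p$ given $T$ converges weakly in probability to $N(0,\sigma_w^2)$.*

We can now state the main results.

**Theorem 1.** *Assume (C1), (C2) and $p\le2n-2$. Then*
$$2\ln\mathrm{PB}\doteq2\ln\mathrm{LR}\doteq Q(w_{\rm LR}).$$
*The PB and LR tests reach the same decision with probability tending to one, under $H_0$ and under every contiguous sequence of alternatives.*

**Theorem 2.** *Assume (C1), (C2) and $\operatorname{tr}\Sigma\ge(2n-2)\|\Sigma\|$. Then*
$$2\ln\mathrm{PB}\doteq Q(w_*),\qquad w_*(\lambda)=\frac2{c\bar\tau}-\lambda|s(\lambda)|^2\quad(\lambda\ge0).$$

**Theorem 3.** *Assume (C1) and (C2). Then $2\ln\mathrm{BF}\doteq Q(w_{\rm BF})$.*

The function $1/w_{\rm BF}$ is the nonlinear shrinkage function of Ledoit and Péché [15]. Thus the ordinary Bayes factor reproduces the limiting form of the statistic proposed in [8]. In Theorem 2, the same weight acts on the range of $S$ with the opposite sign.

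## 3. Power Comparison

As in [7], we consider local alternatives with a random direction:
$$\sqrt{n_1n_2/n}\,(\mu_1-\mu_2)\sim N_p(0,h\Sigma/\sqrt p),\qquad h>0\text{ fixed}.\tag{3}$$

**Theorem 4.** *Consider the PB or BF test under the conditions of Theorem 1, 2 or 3, or the LR test under (C1). Let $w$ be its weight, and put $M=\Sigma^{1/2}w(S_n)\Sigma^{1/2}$. Then $(\operatorname{tr}M)^2/\{p\operatorname{tr}(M^2)\}$ converges in probability to a constant $e$, and the power under (3) converges to*
$$\Phi\big(h\sqrt{e/2}-z_{1-\alpha}\big).\tag{4}$$
*No other critical value that is a function of $T$ and gives asymptotic level $\alpha$ yields greater limiting power, even if it depends on $\Sigma$. In particular, no constant critical value does.*

The Neyman–Pearson test with known $\Sigma$ is based on $u^T\Sigma^{-1}u$ and has power (4) with $e=1$. We call $e$ the efficiency.

**Corollary 1.** *Assume (C1) and (C2), and let $\kappa=\tau_+/\tau_-$.*

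1. *If $c<1$, then $e_{\rm PB}=1-c$.*
2. *If $c>1$ and $p\le2n-2$, then $e_{\rm PB}\le1-1/c$.*
3. *If $c>2\kappa$, then $e_{\rm PB}\le c/(c-2\kappa)^2$.*
4. *For every $c\ne1$, $e_{\rm BF}\ge1/\kappa$.*
5. *If $\Sigma$ is a multiple of the identity, the efficiencies are those in Table 1.*

**Table 1.** Efficiencies for spherical covariance.

| | $c<1$ | $1<c\le2$ | $c\ge2$ |
|---|---|---|---|
| LR | $1-c$ | $1-1/c$ | $1-1/c$ |
| PB | $1-c$ | $1-1/c$ | $1/c$ |
| BF | $1$ | $1$ | $1$ |

The last column shows that the conclusion of Theorem 1 fails for every $c>2$ when $\Sigma=I_p$.

## 4. An Example

The second alternative in Table 2 of [3] has $p=1000$, $n_1=n_2=70$, $\Sigma=I_p$, $\alpha=0.05$ and $\|\mu_1-\mu_2\|^2=0.1\sqrt p$. The matching parameters in (3) are $h=3.5$ and $c=50/7$.

Formula (4) gives $0.80$ for BF, $0.74$ for LR and $0.24$ for PB. These are values of the limit formula, not simulation results. The powers reported in [3] lie between $0.76$ and $0.81$, as expected for the sum-of-squares statistic selected by their prior.

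## 5. Conclusions

Under (C1) and (C2), the posterior Bayes factor test is insensitive to the prior up to $p=2n-2$, but there it reproduces the likelihood ratio test. For much larger dimension and bounded condition number, its efficiency tends to zero. The ordinary Bayes factor test is equally insensitive within this class, and its efficiency stays bounded away from zero.

We have not treated $c=1$, nor the posterior Bayes factor when $\operatorname{tr}\Sigma/\|\Sigma\|<2n-2<p$. The latter range is empty for spherical covariance. We also do not identify the centering $C_n(T)$, which the tests do not need.

## Appendix A. Proofs

Throughout, $C$ denotes constants independent of $n$, and $n$ is large. An event is *overwhelming* if its probability is at least $1-e^{-p/C}$.

For $j\le k$, the singular values of a $j\times k$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [22]. Hence the nonzero eigenvalues of $S_n$ and $T/m$ lie in a fixed compact subset of $(0,\infty)$ with overwhelming probability.

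Fix $b\in\{1,2\}$ and put $\nu=bn-2$. Let $q=m$ if $b=2$ and $c>1$, and let $q=p$ otherwise. In all cases $d=\min(q,\nu)$. For $a\in(0,\infty)^q$, define
$$L_q(a;x)=\prod_{i=1}^qa_i^{\nu/2}\int_{O(q)}\exp\Big[-\frac m2\operatorname{tr}\{O^T\operatorname{diag}(a)O\operatorname{diag}(x,0)\}\Big]dO,$$
and put $\Lambda(x)=\sup_a\ln L_q(a;x)$. Define $L_p$ in the same way. Up to a constant,
$$\psi_b(x)=\ln\int L_p(ba;x)\,\pi(da).$$
Condition (C2) is preserved by rescaling, so we replace $ba$ by $a$. Both $\psi_b$ and $\Lambda$ are symmetric, convex and nonincreasing in each coordinate.

**Lemma A1.** *Let $J\subset(0,\infty)$ be a compact interval. For suitable constants $k_n$, the function*
$$\tilde\psi(x)=\psi_b(x)+\frac{p-q}2\sum_i\ln x_i-k_n$$
*satisfies, uniformly on $J^d$,*
$$\sup_{a\in J^q}\ln L_q(a;x)-o(p^{3/2})\le\tilde\psi(x)\le\Lambda(x)+o(p^{3/2}).$$

**Proof.** The perturbations allowed in (C2) change $\psi_b$ by $o(p^{3/2})$, so we may assume that the $a_i$ are iid.

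If $q=p$, take $k_n=0$; the upper bound is immediate. On compact sets, $|\partial_{a_i}\ln L_q|\le Cp$. Integrating over a cube of side $1/p$ therefore gives
$$\ln\int L_q(a;x)\,\rho^{\otimes q}(da)\ge\sup_{a\in J^q}\ln L_q(a;x)-Cp\ln p.\tag{A1}$$
This settles the case $q=p$, and (A1) also holds for $q=m$.

Now let $q=m<p$. Put $k=(\nu-m)/2=n/2$ and $\mu_k=\int a^k\rho(a)\,da$. Integration over $[k,k+1]$ shows that $\mu_k\ge(c_0p)^k$ for some $c_0>0$.

*An exact formula.* Split $a=(a',a'')$ into blocks of sizes $m$ and $p-m$. Split the first $m$ columns of a Haar matrix into corresponding row blocks $V'$ and $V''$. The block $V''$ has density proportional to $|I-V''^TV''|^{-1/2}$ on $\{V''^TV''<I\}$ [23, Chapter 7]. Given $V''$, we have $V'=O(I-V''^TV'')^{1/2}$ with $O$ Haar on $O(m)$.

Put $D=m\operatorname{diag}(x)$ and $Y=D^{1/2}V''^TV''D^{1/2}$. The matrix $V'DV'^T$ has the same eigenvalues as $D-Y$. Substituting $V''=\operatorname{diag}(a'')^{-1/2}ZD^{-1/2}$ gives
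$$L_p(a;x)=c_n\prod_jx_j^{-(p-m)/2}\prod_i(a_i'')^k\prod_l(a_l')^{\nu/2}\int\mathrm E\big[\chi(Y)e^{-\operatorname{tr}\{B(D-Y)\}/2}\big]\,dO.\tag{A2}$$
Here $c_n$ is a constant, the $z_i$ are iid $N_m(0,I)$, and
$$B=O^T\operatorname{diag}(a')O,\qquad Y=\sum_{i=1}^{p-m}\frac{z_iz_i^T}{a_i''},\qquad\chi(Y)=|I-D^{-1}Y|^{-1/2}\mathbf 1\{Y<D\}.$$
We take $k_n=\ln(c_n\mu_k^{p-m})$.

*Lower bound.* The last product and the integral in (A2) together are at least $L_m(a';x)\Pr(Y<D)$. This probability exceeds $1/2$ when all $a_i''$ exceed a large constant $K$. Also $\int_K^\infty a^k\rho(a)\,da\ge\mu_k/2$. Integrating and using (A1) proves the lower bound.

*Upper bound.* At the cost of a factor $\binom pm\le2^p$, assume that $\max a'\le\min a''$. Let $\eta=p^{-2/3}$. Since $D-Y>0$, replacing $B$ by $(1-\eta)B$ increases (A2).

Tilting by $\exp\{(1-\eta)\operatorname{tr}(BY)/2\}$ leaves the $z_i$ independent, centered and Gaussian. Its normalizing factor is $\prod_iR(a_i'')$, where
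$$R(r)=\prod_{l=1}^m\{1-(1-\eta)a_l'/r\}^{-1/2}.$$

The tilted expectation of $\chi(Y)$ is at most $(C\sqrt m)^p$. To see this, add the rank-one terms of $Y$ one at a time. Each step multiplies $\chi$ by $(1-\zeta)^{-1/2}\mathbf 1\{\zeta<1\}$, where, given the past, $\zeta$ is a positive quadratic form in a standard Gaussian vector. Thus $\zeta$ is a $\chi_m^2$ variable times an independent factor. The density of $\ln\chi^2_m$, and hence that of $\ln\zeta$, is at most $C\sqrt m$. So each step has conditional expectation at most
$$\sqrt2+C\sqrt m\int_{1/2}^1\frac{dt}{t\sqrt{1-t}}\le C\sqrt m .$$
Consequently
$$L_p(a;x)\le c_ne^{Cp^{4/3}}\prod_jx_j^{-(p-m)/2}\;L_m((1-\eta)a';x)\prod_i(a_i'')^kR(a_i'').\tag{A3}$$

Let $t=\sum_la_l'$. By convexity, $-\ln\{1-(1-\eta)y\}\le y\ln(1/\eta)$ on $[0,1]$. Hence, for $r\ge\max a'$,
$$\ln R(r)\le\tfrac13(\ln p)\min(m,t/r).$$

If $t>p\ln^2p$, then
$$L_m((1-\eta)a';x)\le(t/m)^{\nu m/2}e^{-pt/C}\le e^{-p^2\ln^2p/C}.$$
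Since $\prod_iR(a_i'')\le e^{Cp^2\ln p}$ and $\Lambda\ge-Cp^2$, we get $L_m((1-\eta)a';x)\prod_iR(a_i'')\le e^{\Lambda(x)}$ in this case.

If $t\le p\ln^2p$, we claim that
$$r^kR(r)\le e^{C\ln^3p}(r^k+\mu_k).$$
For $r\ge c_0p/3$, we have $\ln R\le C\ln^3p$. For $p^{1/4}\le r<c_0p/3$, we have $R\le e^k$, so $r^kR\le\mu_k$. For $r<p^{1/4}$, we have $r^kR\le p^{k/4+2k/3}\le\mu_k$. This proves the claim.

In both cases the last two factors of (A3) are together at most $e^{\Lambda(x)+Cp\ln^3p}\prod_i\{(a_i'')^k+\mu_k\}$. Integration gives the upper bound with error $O(p^{4/3})$. ∎

Let $\Delta(x)=\prod_{i<j}|x_i-x_j|$. By the Jacobian of the singular value decomposition, the unordered nonzero eigenvalues of $m^{-1}W_q(\nu,\operatorname{diag}(a)^{-1})$ have density
$$f_a(x)=L_q(a;x)e^{-U_0(x)},\qquad U_0(x)=k_n'-\frac{|q-\nu|-1}2\sum_i\ln x_i-\ln\Delta(x).$$
The constant $k_n'$ comes from the usual product of gamma functions and is $O(p^2\ln p)$.

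**Lemma A2.** *(i) On $J^d$, we have $\Lambda\le U_0+Cp\ln p$.*

*(ii) Suppose that $b=1$, or that $b=2$ and $p\le2n-2$. If $J$ is large enough, then with overwhelming probability the observed $x$ satisfies*
$$\sup_{a\in J^q}\ln L_q(a;x)\ge U_0(x)-p\ln p.$$

**Proof.** (i) Order $x$ increasingly, and let $1/p\ge t_1\ge\dots\ge t_d\ge0$. Replacing $x$ by $x-t$ increases both $L_q$ and $\Delta$, so $f_a(x-t)\ge e^{-Cp}f_a(x)$. These vectors $t$ fill a set of volume $p^{-d}/d!$. Since $f_a$ integrates to one, $f_a(x)\le e^{Cp\ln p}$ for every $a$.

(ii) Under $f_a$, the set $\{x\in J^d:f_a(x)<p^{-p}\}$ has probability at most $|J|^dp^{-p}$. It therefore suffices to write the law of $x$ as a mixture of the $f_a$ in which $a\in J^q$ with overwhelming probability. For $b=1$, take the true spectrum.

Let $b=2$ and $c<1$. Write $S=\Sigma^{1/2}ZZ^T\Sigma^{1/2}$, and extend the standard Gaussian $p\times m$ matrix $Z$ to a $p\times\nu$ matrix $\tilde Z$. Then $W=\tilde Z\tilde Z^T$ and $B=W^{-1/2}ZZ^TW^{-1/2}$ are independent and orthogonally invariant. The matrices $W^{1/2}BW^{1/2}$ and $B^{1/2}WB^{1/2}$ are orthogonally invariant and have the same eigenvalues, so they have the same law. Thus the law of $S$ is a mixture of $W_p(\nu,\Sigma')$, with $\Sigma'=\Sigma^{1/2}B\Sigma^{1/2}$.

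Let $b=2$, $c>1$ and $p\le\nu$. Now extend $Z$ by *rows* to a $\nu\times m$ matrix $\tilde Z$. This is where $p\le2n-2$ is used. The matrix $W=\tilde Z^T\tilde Z$ is independent of $\tilde ZW^{-1/2}$, and hence of
$$\Sigma'=W^{-1/2}Z^T\Sigma ZW^{-1/2}.$$
The nonzero eigenvalues of $S$ are those of $\Sigma'^{1/2}W\Sigma'^{1/2}$, which is $W_m(\nu,\Sigma')$ given $\Sigma'$.

In both constructions, $\Sigma'\le\tau_+I$. The singular value bounds give $\Sigma'\ge I/C$ with overwhelming probability. ∎

**Proof of Lemma 1.** Let $\ell=\min I$, and take $J\supset I$ large enough to contain all the points used below. Order $x$ increasingly. Symmetry, convexity and monotonicity of $\psi_b$ imply $\theta_1\ge\dots\ge\theta_d\ge0$.

*Step 1: a crude bound.* Let $x^*$ be equally spaced in $[\ell/4,\ell/2]$. On $[\ell/2,\max I]^d$, Lemmas A1 and A2(i) give
$$-Cp^2\le\tilde\psi\le\Lambda(x^*)+o(p^{3/2})\le Cp^2\ln p.$$
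Lowering one coordinate by $\ell/2$ and using convexity yields $\theta_i\le Cp\ln p$ on $I^d$. Hence the complement of an overwhelming event contributes nothing to (2) in the limit.

*Step 2: truncation.* In cases 1 and 2, put
$$U(x)=-\beta\sum_i\ln x_i-\ln\Delta(x),\qquad\beta=\frac{p-q+|q-\nu|-1}2.$$
Note that $2\beta/m\to|c-1|+b-1$. By Lemmas A1 and A2, on an overwhelming event,
$$\psi_b(x')-\psi_b(x)\le U(x')-U(x)+o(p^{3/2})\quad\text{for all }x'\in J^d.\tag{A4}$$

In case 3 we have $q=d=m$, and
$$\partial_{a_i}\ln L_m=\frac{\nu}{2a_i}-\frac m2\xi_i\quad\text{for some }\xi_i\in[\min x,\max x].$$
So the supremum defining $\Lambda$ is attained in a fixed compact cube. On $[\ell/2,\max I]^m$, it follows that $\tilde\psi=\Lambda+o(p^{3/2})$ and that $\Lambda$ is $Cp$-Lipschitz in each coordinate.

Let $x^{(j)}$ be $x$ with its $j$ smallest coordinates lowered by $\ell/2$. This increases $\Delta$. Thus in all three cases
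$$\frac{m\ell}4\sum_{i\le j}\theta_i\le\psi_b(x^{(j)})-\psi_b(x)\le Cpj+o(p^{3/2}),$$
uniformly in $j$. For a suitable constant $K$, this gives $\sum_i(\theta_i-K)_+=o(\sqrt p)$, and so $\sum_i(\theta_i-K)_+^2=o(p)$.

We may therefore replace $\theta_i$ by $\bar\theta_i=\min(\theta_i,K)$. By bounded convergence, it suffices to prove $\sum_i\{\bar\theta_i-g(x_i)\}^2=o(p)$ along any deterministic sequence of vectors $x\in I^d$ in the good event for which $m^{-1}\sum_i\delta_{x_i}\to f\,d\lambda$.

*Step 3: cases 1 and 2.* Let $\phi$ be a polynomial. Apply (A4) with $x_i'=x_i\pm p^{-1/4}\phi(x_i)$. Bound its left side below by $-(m/2)\,\theta\cdot(x'-x)$, and expand $U$. The divided differences of $\phi$ are bounded, so the second-order remainder is $O(p^{3/2})$. Using both signs, we obtain
$$\frac1m\sum_i\bar\theta_i\phi(x_i)=\frac{2\beta}{m^2}\sum_i\frac{\phi(x_i)}{x_i}+\frac1{m^2}\sum_{i\ne j}\frac{\phi(x_i)-\phi(x_j)}{x_i-x_j}+o(1).$$
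We have
$$\mathrm{p.v.}\!\int\frac{f(y)}{y-\lambda}\,dy=\operatorname{Re}s(\lambda)+\frac{(1-c)_+}\lambda .$$
Hence $m^{-1}\sum_i\bar\theta_i\phi(x_i)\to\int\phi gf$, where $g=g_1+(b-1)/\lambda$.

The $\bar\theta_i$ are the values at $x_i$ of a bounded nonincreasing function on $I$. By Helly's theorem, every subsequence of these functions has a further subsequence with a monotone limit $\Theta$. Since $f\,d\lambda$ has no atoms, along this subsequence
$$\frac1m\sum_iF(\bar\theta_i,x_i)\to\int F(\Theta(\lambda),\lambda)f(\lambda)\,d\lambda$$
for every continuous $F$. The identity for polynomials gives $\Theta=g$ almost everywhere with respect to $f\,d\lambda$. Taking $F(y,\lambda)=\{y-g(\lambda)\}^2$ finishes these cases.

*Step 4: case 3.* Put $y_i=\bar\theta_i-(p-m)/(mx_i)$; these numbers are bounded. For $x'\in J^m$, compare $x$ with $x+p^{-1/4}(x'-x)$. Convexity of $\psi_2$ and $\Lambda$, together with Lemma A1, gives, uniformly in $x'$,
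$$-\frac m2\,y\cdot(x'-x)\le\Lambda(x')-\Lambda(x)+o(p^2).\tag{A5}$$
Rescaling $a$ shows that $\Lambda(rx)=\Lambda(x)-(\nu m/2)\ln r$. Taking $x'=(1\pm t)x$ in (A5), and letting $t\downarrow0$ after $n\to\infty$, we get
$$m^{-1}y\cdot x\to2.\tag{A6}$$
The mean $\bar x$ tends to $c\bar\tau$. It therefore remains to prove that $y$ is asymptotically constant.

We compare $x$ with a white Wishart spectrum. As in Lemma A2(ii), choose realizations $x^\circ$ of the spectrum of $m^{-1}W_m(\nu,I)$ with $f_{\mathbf 1}(x^\circ)\ge p^{-p}$. We can also require that they stay in a compact subset of $(0,\infty)$ and that their empirical distribution converges to the Marchenko–Pastur law of ratio $1/2$ and mean $2$. Then $m^{-1}\sum_i\bar x^\circ/x_i^\circ\to2$.

For small $t>0$, put $x^t=x^\circ+t(x^\circ-\bar x^\circ\mathbf 1)$. The terms linear in $t$ cancel in
$$U_0(x^t)-U_0(x^\circ)=-\frac{m+1}2\sum_i\ln\Big\{1+t\Big(1-\frac{\bar x^\circ}{x_i^\circ}\Big)\Big\}-\binom m2\ln(1+t),$$
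so this difference is at most $\{Ct^2+o(1)\}p^2$. Since $L_m(\mathbf 1;\cdot)$ depends only on the mean of its argument,
$$U_0(x^\circ)\le\ln L_m(\mathbf 1;x^\circ)+p\ln p\le\Lambda(\bar x^\circ\mathbf 1)+p\ln p.$$
Lemma A2(i) now gives $\Lambda(x^t)\le\Lambda(\bar x^\circ\mathbf 1)+\{Ct^2+o(1)\}p^2$.

This inequality is invariant under rescaling and permutation of $x^\circ$. Rescale so that $\bar x^\circ=\bar x$, and order $x^\circ$ in the same way as $-y$. By symmetry and convexity, $\Lambda(\bar x\mathbf 1)\le\Lambda(x)$. Thus (A5) yields
$$-y\cdot(x^\circ-x)-t\,y\cdot(x^\circ-\bar x\mathbf 1)\le\{Ct^2+o(1)\}p.\tag{A7}$$

We next use the effective rank condition. The vector $mx$ is distributed as the spectrum of $\sum_{i\le p}\tau_iz_iz_i^T$, where the $\tau_i$ are the eigenvalues of $\Sigma$ and the $z_i$ are iid $N_m(0,I)$. The weights $\tau_i/\operatorname{tr}\Sigma$ are at most $1/\nu$. Hence they are a convex combination of uniform weights on subsets of size $\nu$.

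The sum of the $j$ largest eigenvalues is a convex function of a symmetric matrix. Its expectation for $\sum_i\tau_iz_iz_i^T/\operatorname{tr}\Sigma$ is therefore at most its expectation for $W_m(\nu,I)/\nu$. Passing to the limiting spectra, the sum of the $j$ largest coordinates of $x$ is at most the corresponding sum for $x^\circ$ plus $o(p)$, uniformly in $j$. Summation by parts gives $-y\cdot(x^\circ-x)\ge-o(p)$.

Letting $t\downarrow0$ after $n\to\infty$ in (A7), we conclude that
$$\frac1{2m}\sum_{i,j}|y_i-y_j|\,|x_i^\circ-x_j^\circ|=-y\cdot(x^\circ-\bar x\mathbf 1)=o(p).$$
The limit law of $x^\circ$ has no atoms and $y$ is bounded, so $m^{-2}\sum_{i,j}(y_i-y_j)^2\to0$. By (A6), the common value tends to $2/(c\bar\tau)$. ∎

**Proof of Lemma 2.** Let $g$ be the gradient limit. Let $\gamma$ be a polynomial, and let $\Gamma$ be its primitive with $\Gamma(0)=0$. Put
$$W_\gamma=m\{\operatorname{tr}\Gamma(T/m)-\operatorname{tr}\Gamma(S_n)\}.$$

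*Step 1: approximation by $W_\gamma$.* Up to a function of $T$, the difference $W-W_\gamma$ equals $R=2\psi(x)+m\sum_i\Gamma(x_i)$. Write $u=T^{1/2}y$ with $y$ in the range of $T$. Restrict to the overwhelming event that the nonzero spectrum of $T/m$ lies in a fixed compact subset of $(0,\infty)$.

If $c>1$, then given $T$, the vector $y$ is uniform on a sphere of dimension $m$. The coordinates of $x$ interlace the nonzero spectrum of $T/m$.

If $c<1$, then $y$ has conditional density proportional to $(1-\|y\|^2)^{(m-p-1)/2}$. We restrict further to the ball $\|y\|^2\le(1+c)/2$, whose probability tends to one. On this ball, $S\ge(1-c)T/2$, and the Hessian of the negative log density is at least $(m-p-1)I$.

Call the resulting event $\mathcal E$. On $\mathcal E$ we have $x\in I^d$ for a fixed $I$. The law of $y$ given $T$ and $\mathcal E$ satisfies a Poincaré inequality with constant $C/p$. For $c>1$ this is the spherical inequality, and for $c<1$ it follows from the Brascamp–Lieb inequality [24].

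Let $e_i$ be the eigenvectors of $S_n$, and put $D=\sum_{i\le d}\{\gamma(x_i)-\theta_i\}e_ie_i^T$. For fixed $T$,
$$dR=\operatorname{tr}(D\,dS)=-2u^TDT^{1/2}dy.$$
Hence $\|\nabla_yR\|^2\le Cp\|Du\|^2$. Since $u$ is independent of $S$, (2) gives
$$\mathrm E\big[\mathbf 1_{\mathcal E}\{R-\mathrm E(R\mid T,\mathcal E)\}^2\big]\le C\,\mathrm E\big[\mathbf 1\{x\in I^d\}\operatorname{tr}D^2\big]\le Cp\sup_I|\gamma-g|^2+o(p).\tag{A8}$$

*Step 2: two expansions of $W_\gamma$.* Let $r(z)=u^T(S_n-z)^{-1}u/m$ and $K=G^TG/m$. On a large circle, the determinant lemma and Cramer's rule give
$$W_\gamma=-\frac m{2\pi i}\oint\gamma(z)\ln\{1+r(z)\}\,dz,\qquad\frac1{1+r(z)}=-z\,[(K-z)^{-1}]_{n-1,n-1}.\tag{A9}$$
Expand at infinity. Then $W_\gamma/m$ is a fixed polynomial in finitely many of the entries $(K^j)_{n-1,n-1}$. It is also a fixed polynomial in finitely many of the forms $u^TS_n^ju/m$. By the Gaussian Poincaré inequality, normalized traces of fixed polynomials in $K$, or in $S_n$ and $\Sigma$, have variance $O(p^{-2})$.

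Given $T$, the entries $(K^j)_{n-1,n-1}$ are quadratic forms in a uniform unit vector. Their matrices have norms bounded in probability and convergent normalized traces. Write the unit vector as a normalized Gaussian vector. The Lindeberg theorem and the delta method then give constants $t_n$ and $\sigma_\gamma$ such that
$$\mathcal L\{(W_\gamma-t_n)/\sqrt p\mid T\}\to N(0,\sigma_\gamma^2)\quad\text{in probability}.\tag{A10}$$
The second identity in (A9) also shows that $1+r(z)\to-1/\{zs(z)\}$, coefficient by coefficient. Concentration of quadratic forms in $u$ gives, in the same sense,
$$m^{-1}\operatorname{tr}\{\Sigma(S_n-z)^{-1}\}\to-\frac1{zs(z)}-1.\tag{A11}$$
This is a formula of [15].

Now apply the delta method to the forms $u^TS_n^ju/m$. Since
$$-zs(z)=1+\int\frac{yf(y)}{z-y}\,dy,$$
taking residues in (A9) gives $W_\gamma=t_n'+Q(w_\gamma)+o_P(\sqrt p)$, with constants $t_n'$ and
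$$w_\gamma(\lambda)=\gamma(\lambda)+\int y\,\frac{\gamma(\lambda)-\gamma(y)}{\lambda-y}f(y)\,dy.$$
Given $S$, the characteristic function of $Q(w_\gamma)/\sqrt p$ at $t$ is $\exp\{-t^2V_n(w_\gamma)/2\}+o_P(1)$. Also $V_n(w_\gamma)$ concentrates about a bounded mean. Comparing with (A10) along subsequences shows that $V_n(w_\gamma)\to\sigma_\gamma^2$ and $t_n-t_n'=o(\sqrt p)$.

*Step 3: the weight.* We have $w_\gamma=\mathcal W\gamma$, where
$$\mathcal Wg(\lambda)=-\lambda g(\lambda)\operatorname{Re}s(\lambda)+\mathrm{p.v.}\!\int\frac{yg(y)f(y)}{y-\lambda}\,dy\qquad(\lambda>0),$$
and $\mathcal Wg(0)=\int gf$ when $c>1$. The Hilbert transform is bounded on $L^2$, and $f$ is bounded. Hence $\mathcal W$ is bounded from $C(I)$ into $L^2$ of the limiting spectral law of $S_n$.

Direct substitution gives $\mathcal W1=1$ and $\mathcal W(1/\lambda)=w_{\rm LR}$. For $g_1$, consider
$$\Xi(z)=(c-1)s(z)-zs(z)^2.$$
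It is analytic in the upper half-plane and continuous on its closure; when $c<1$, the pole at zero cancels. It is $O(1/|z|)$ at infinity, and $\operatorname{Im}\Xi(\lambda)=\pi\lambda g_1(\lambda)f(\lambda)$. It is therefore the Stieltjes transform of $\lambda g_1f$. Thus, for $\lambda>0$,
$$\mathcal Wg_1=-\lambda g_1\operatorname{Re}s+\operatorname{Re}\Xi=\lambda|s|^2.$$
For $c>1$, we also have $\mathcal Wg_1(0)=\Xi(0)=(c-1)s(0)$. Hence $\mathcal Wg=w$.

It follows that
$$V_n(w-w_\gamma)\le C\sup_I|g-\gamma|^2+o_P(1).$$
This controls $Q(w)-Q(w_\gamma)$, whose variance given $S$ is $pV_n(w-w_\gamma)$. It also controls $V_n(w)^{1/2}-V_n(w_\gamma)^{1/2}$, because $V_n^{1/2}$ is a seminorm. Let $\gamma\to g$ uniformly on $I$, sufficiently slowly with $n$. The lemma follows from (A8) and (A10). ∎

**Proof of Theorems 1–3.** By (1), up to functions of $T$,
$$2\ln\mathrm{BF}=2\psi_1,\qquad2\ln\mathrm{PB}=2(\psi_2-\psi_1),\qquad2\ln\mathrm{LR}=-n\sum_i\ln x_i .$$
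The gradient limit for LR is $1/\lambda$, and that for BF is $g_1$. By Lemma 1, the gradient limit for PB is $1/\lambda$ in Theorem 1 and $(c-1)/\lambda+2/(c\bar\tau)-g_1$ in Theorem 2. Lemma 2 gives the stated weights.

Each weight is nonzero on a set of positive limiting spectral mass, and $V_n(w)\ge2\tau_-^2p^{-1}\operatorname{tr}\{w(S_n)^2\}$. Hence $\sigma_w>0$. By Lemma 2, the conditional critical value is $C_n(T)+z_{1-\alpha}\sigma_w\sqrt p+o_P(\sqrt p)$. Up to an event of vanishing null probability, the rejection region is therefore
$$\{Q(w)>z_{1-\alpha}\sigma_w\sqrt p\}.\tag{A12}$$
In Theorem 1 this region is the same for PB and LR. Contiguity transfers the conclusion to alternatives. ∎

**Proof of Theorem 4.** Put mass $e_i^T\Sigma e_i/m$ at each of the $p$ eigenvalues of $S_n$. By (A11) and Stieltjes inversion, this measure converges to
$$\frac{f(\lambda)}{\lambda|s(\lambda)|^2}\,d\lambda,\quad\text{plus an atom of mass }\frac1{s(0)}\text{ at zero if }c>1.\tag{A13}$$
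Hence $\operatorname{tr}M/m\to c$ for $w_{\rm BF}$, and $\operatorname{tr}M/m\to1$ for $w_*$ and for $w_{\rm LR}$ with $c>1$.

For $w_{\rm LR}$ with $c<1$, the matrix $M$ is $1-c$ times the inverse of a white sample covariance matrix. The first two inverse moments of the Marchenko–Pastur law give
$$\operatorname{tr}M/p\to1,\qquad\operatorname{tr}(M^2)/p\to1/(1-c).\tag{A14}$$
In all cases $2\operatorname{tr}(M^2)/p=V_n(w)\to\sigma_w^2$, so $e$ exists.

Under (3), $u\sim N_p(0,(1+h/\sqrt p)\Sigma)$, independently of $S$. The likelihood ratio with respect to $H_0$ has bounded second moment, so the rejection region is still asymptotically (A12). Given $S$, the form $Q(w)$ is asymptotically normal, with mean $h\operatorname{tr}M/\sqrt p$ and variance $2\operatorname{tr}(M^2)\{1+o(1)\}$. This proves (4).

For the last assertion, note that the log likelihood ratio is
$$\frac h{2\sqrt p}(u^T\Sigma^{-1}u-p)-\frac{h^2}4+o_P(1).$$
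Given $T$, the variable $u^T\Sigma^{-1}u$ is one more quadratic form in the uniform vector of Step 2 above, with matrix $G^T\Sigma^{-1}G$. The normalized mixed traces of $G^T\Sigma^{-1}G/m$ and the powers of $K$ also concentrate. Along subsequences, the standardized statistic and the log likelihood ratio thus converge conditionally on $T$ to a fixed bivariate normal law.

A test with standardized critical value $t_n(T)$ then has size $\mathrm E\,\Phi(-t_n)+o(1)$. By Le Cam's third lemma, its power is $\mathrm E\,\Phi(h\sqrt{e/2}-t_n)+o(1)$. The map $a\mapsto\Phi(h\sqrt{e/2}+\Phi^{-1}(a))$ is increasing and concave, so Jensen's inequality bounds the limiting power by (4). ∎

**Proof of Corollary 1.** Part 1 follows from (A14). In part 2, $M$ has rank $p-m$, so the Cauchy–Schwarz inequality gives $e\le1-1/c$. For the weight $w_{\rm LR}$, equality holds for every $c>1$ when $\Sigma$ is spherical.

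In part 3, Theorem 2 applies because $\operatorname{tr}\Sigma/\|\Sigma\|\ge p/\kappa$. Write $M=2\Sigma/(c\bar\tau)-R$. Here $R\ge0$ has rank $m$, and $\operatorname{tr}R/m\to1$ by (A13). Let $\Pi$ project onto the range of $R$. Then
$$\operatorname{tr}(\Pi M)\le-m(1-2\kappa/c)+o_P(m).$$
Hence $\operatorname{tr}(M^2)\ge m(1-2\kappa/c)^2+o_P(m)$. Since $\operatorname{tr}M/m\to1$, the bound follows.

For part 4, the measure (A13) dominates $\tau_-\{f\,d\lambda+(c-1)_+\delta_0\}$. Thus $0\le w_{\rm BF}\le1/\tau_-$ almost everywhere on the limiting spectrum. Truncating $w_{\rm BF}$ at $1/\tau_-$ does not change the limits and gives $0\le M\le\kappa I$. Therefore $\operatorname{tr}(M^2)\le\kappa\operatorname{tr}M$, while $\operatorname{tr}M/p\to1$.

For part 5, (A13) shows that $w_{\rm BF}=1/\bar\tau$ almost everywhere on the limiting spectrum, so $e_{\rm BF}=1$. If $p\le2n-2$, the efficiency of PB equals that of LR, found above. If $p\ge2n-2$, Theorem 2 applies. The limiting spectrum of $M$ then has mass $1-1/c$ at $2/c$ and mass $1/c$ at $2/c-1$. Its first and second moments both equal $1/c$, so $e_{\rm PB}=1/c$. The two formulas agree at $c=2$. ∎
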